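# Where the Gaussian Far Field Ends: The Sharp Worst-Case Noise Threshold for Teleportation in Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A diffusion sampler can skip its early steps by starting from the Gaussian that has the mean and covariance of the noised data. Wang and Vastola justified this *teleportation* for noise levels $\sigma^2\gg\operatorname{tr}\Sigma$, and observed that it works at lower noise too. We determine how far their condition can be improved. For covariance eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, let
$$\sigma_*^2=\sum_k\frac{\lambda_k}{2\log(k+1)}.$$
Over all distributions with this covariance, the largest total variation error of the Gaussian approximation is $\min(1,\sigma_*^2/\sigma^2)$ up to universal constants. The constants tend to one as $\sigma_*^2/\lambda_1\to\infty$. In that limit, no fixed number of further moments moves the threshold. There are also weighted point clouds on which teleporting just below it makes an exact-score sampler return the data mean almost every time, although the mean has little weight. For mixtures of $K$ Gaussians with arbitrary covariances, the threshold is given by the same sum with $\log(k+K)$ in place of $\log(k+1)$, provided that sum is much larger than $\lambda_1$. Finally, if every sample has a $1/k$ power spectrum, $\sigma^2\gg\lambda_1$ suffices at every resolution. For any slower power law it does not.

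## 1 Introduction

Diffusion models generate samples by removing noise gradually. Wang and Vastola (2024) found that the first part of this process is almost linear: the score of the noised data is close to the score of a Gaussian with the same mean and covariance. They call this regime the *far field*. Their sampler crosses it in one step, using the closed-form Gaussian dynamics.

Where does the far field end? Their derivation is a multipole expansion, valid for $\sigma^2\gg\operatorname{tr}\Sigma$. Their experiments find agreement down to $\sigma^2\approx\lambda_1$ and below. These two scales can differ by a factor equal to the dimension. It is also natural to ask whether the far field can be extended by keeping more terms of the expansion, or by using the Gaussian mixtures they study.

We answer these questions for the worst distribution with a given covariance. We measure error in total variation, which controls every subsequent step of a sampler. The threshold is a discounted trace, in which the $k$th principal component counts with weight $1/(2\log(k+1))$.

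The reason is that the largest of $k$ noise coordinates has size about $\sigma\sqrt{2\log k}$. A data point on the $k$th axis must lie at least that far out to be noticed. Variance $\lambda_k$ can put probability at most $\lambda_k/(2\sigma^2\log k)$ there. Our main upper bound says that no dependence among the coordinates does better than adding up these probabilities.

### 1.1 Main contributions

- We find the worst-case error of the Gaussian model for every covariance and noise level, up to universal constants. We find the exact constant when $\sigma_*^2\gg\lambda_1$. (Sec. 3.1–3.2)
- For data whose samples share one power spectrum, we find the corresponding threshold and show that $1/k$ is the critical power law. (Sec. 3.3)
- When the thresholds are large compared with $\lambda_1$, we show that any fixed number of moments gives no gain, and we compute the gain from $K$ mixture components. (Sec. 4)
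- In the same regime, we construct point clouds on which teleportation collapses to the mean. This can happen even when the Gaussian score explains almost all of the score's variance at every skipped noise level. (Sec. 5)

Complete proofs are in Appendix A.

## 2 Mathematical formulation

### 2.1 Noised data and teleportation

Let $Y\sim P$ be a random vector in $\mathbb R^D$ with finite covariance $\Sigma\ne0$. We use centered principal coordinates, so that $\mathbb EY=0$ and $\Sigma=\operatorname{diag}(\lambda_1,\dots,\lambda_D)$ with $\lambda_1\ge\dots\ge\lambda_D$. Eigenvalues and coordinates with index above $D$ are zero, and logarithms are natural. A *point cloud* is a finitely supported distribution, possibly with unequal weights.

Let $Z\sim\gamma=\mathcal N(0,I)$ be independent of $Y$. The noised data and its Gaussian model are
$$p_\sigma=\operatorname{Law}(Y+\sigma Z),\qquad g_\sigma=\mathcal N(0,\Sigma+\sigma^2I).$$
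Write $\hat y(x,\sigma)=\mathbb E[Y\mid Y+\sigma Z=x]$ for the exact denoiser. In the convention of Karras et al. (2022), the probability flow ODE (PF-ODE) is
$$\frac{dx}{d\sigma}=\frac{x-\hat y(x,\sigma)}{\sigma}.$$
The exact reverse SDE, started from $x$ at level $\sigma$, ends at a sample of $Y$ conditioned on $Y+\sigma Z=x$. Both samplers carry $p_\sigma$ to $P$.

*Teleporting to level* $\sigma$ means starting a sampler from $g_\sigma$. This is Algorithm 1 of Wang and Vastola in the limit of large initial noise.

### 2.2 Quantities of interest

Write $\operatorname{TV}(p,q)=\sup_E|p(E)-q(E)|$. We study
$$\mathcal E(\Sigma,\sigma)=\sup_{P:\ \operatorname{Cov}P=\Sigma}\operatorname{TV}(p_\sigma,g_\sigma).$$
For an integer $K\ge1$ and a point $y$, define
$$\sigma_K^2=\sum_k\frac{\lambda_k}{2\log(k+K)},\qquad \sigma_*=\sigma_1,\qquad \rho(y)=\max_k\frac{y_1^2+\dots+y_k^2}{2\log(k+1)}.$$
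Since $y_1^2/(2\log2)\le\rho(y)\le\sum_k y_k^2/(2\log(k+1))$, we have
$$\frac{\lambda_1}{2\log 2}\le\mathbb E\rho(Y)\le\sigma_*^2.\tag{1}$$
Constants never depend on $D$, $P$ or $\sigma$. All limits are uniform in the parameters that are not declared fixed.

## 3 The extent of the Gaussian far field

### 3.1 Method: Giving each data point its own noise level

The quantity $\rho(y)$ is a noise variance above which the point $y$ is hidden, whatever the rest of the distribution looks like.

**Theorem 1.** *For every $\varepsilon\in(0,1)$ there is a constant $C_\varepsilon$ such that, for all $P$ and all $\sigma>0$,*
$$\operatorname{TV}(p_\sigma,g_\sigma)\le \mathbb P\{\rho(Y)>(1-\varepsilon)\sigma^2\}+\frac{\varepsilon\,\mathbb E\rho(Y)+C_\varepsilon\lambda_1}{\sigma^2}.$$
*In particular, $\operatorname{TV}(p_\sigma,g_\sigma)\le C\,\mathbb E\rho(Y)/\sigma^2$ for a universal constant $C$.*

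The proof (Appendix A.2) groups the principal components into dyadic bands. For two independent data points, it finds the last band in which they overlap appreciably. The covariance makes an overlap in band $j$ about as rare as $2^{-j}$. The bound on $\rho$ keeps the likelihood ratio accumulated through band $j$ below a constant times $2^{\theta j}$, with $\theta<1$. The resulting series converges.

### 3.2 Closed form of the worst-case error

**Theorem 2.** *There are universal constants $c,C>0$ such that, for all $\Sigma$ and $\sigma$,*
$$c\min\Big(1,\frac{\sigma_*^2}{\sigma^2}\Big)\le\mathcal E(\Sigma,\sigma)\le C\min\Big(1,\frac{\sigma_*^2}{\sigma^2}\Big).$$
*Moreover, as $\sigma_*^2/\lambda_1\to\infty$,*
$$\mathcal E(\Sigma,\sigma)=(1+o(1))\min\Big(1,\frac{\sigma_*^2}{\sigma^2}\Big).$$
*Both statements remain true if the supremum is restricted to point clouds.*

The asymptotically extremal cloud is a *star*. It has one point at the mean and two opposite points on each principal axis, at distance slightly more than $\sigma\sqrt{2\log k}$ for large $k$ (Appendix A.3).

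### 3.3 Interpreting the threshold

Each outer point of a star has all its energy in one coordinate. At the other extreme, all samples might share the same power spectrum. For such data $\rho$ is constant and equals
$$\sigma_\circ^2=\max_k\frac{\lambda_1+\dots+\lambda_k}{2\log(k+1)}.$$
Theorem 1 is sharp for this class as well.

**Theorem 3.** *Fix $\varepsilon\in(0,1)$ and let $\sigma_\circ^2/\lambda_1\to\infty$. Consider distributions with covariance $\Sigma$ such that $Y_k^2=\lambda_k$ almost surely for every $k$. The supremum of $\operatorname{TV}(p_\sigma,g_\sigma)$ over this class tends to $0$ if $\sigma\ge(1+\varepsilon)\sigma_\circ$, and to $1$ if $\sigma\le(1-\varepsilon)\sigma_\circ$.*

For $\lambda_k=k^{-\alpha}$, the three scales behave as follows as $D\to\infty$.

| Exponent | $\operatorname{tr}\Sigma$ | $\sigma_*^2$ (arbitrary data) | $\sigma_\circ^2$ (shared spectrum) |
|---|---|---|---|
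| $0\le\alpha<1$ | $D^{1-\alpha}/(1-\alpha)$ | $\operatorname{tr}\Sigma/(2\log D)$ | $\operatorname{tr}\Sigma/(2\log D)$ |
| $\alpha=1$ | $\log D$ | $\frac12\log\log D$ | $1/(2\log2)$ |
| $\alpha>1$ | bounded | bounded | $1/(2\log2)$ |

**The trace condition can be improved by at most a logarithm.** Every spectrum satisfies $\sigma_*^2\ge\operatorname{tr}\Sigma/(2\log(D+1))$. For power laws with $\alpha<1$, this full gain is available with no assumption beyond the covariance.

**The scale-invariant image spectrum is critical.** The $1/f^2$ law for natural images (Ruderman, 1994) corresponds to $\alpha=1$. This is the smallest exponent for which $\sigma^2\gg\lambda_1$ suffices at all resolutions when samples share a spectrum.

Exact sharing is not needed. If each sample has energy at most $B$ in every band $2^{j-1}\le k<2^j$, then $\rho\le B$, because $2\log(k+1)\ge j$ on that band. Theorem 1 then bounds the error by $CB/\sigma^2$, however many bands there are.

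## 4 Beyond the Gaussian model

### 4.1 Higher multipoles do not extend the far field

An *order-$m$ rule* outputs a probability distribution $Q$, given $\sigma$ and all moments of $P$ of order at most $m$. This covers any initialization built from a multipole expansion truncated at those moments.

**Theorem 4.** *Fix $m\ge2$. As $\sigma_*^2/\lambda_1\to\infty$,*
$$\inf_{\text{order-}m\text{ rules}}\ \sup_P\ \operatorname{TV}(p_\sigma,Q)=\min\Big(1,\frac{\sigma_*^2}{\sigma^2}\Big)+o(1),$$
*where $P$ ranges over point clouds with covariance $\Sigma$.*

Higher moments therefore do not improve even the leading constant. The proof spreads each outer point of a star into a short comb whose position the moments cannot determine (Appendix A.5).

### 4.2 Mixtures shift the logarithm

A probability measure $G$ is *log-concave* if $G((1-s)E+sE')\ge G(E)^{1-s}G(E')^s$ for all closed sets $E,E'$ and all $s\in(0,1)$. This class contains every Gaussian and is closed under convolution (Borell, 1974). Let $\mathcal M_K$ be the set of mixtures of at most $K$ log-concave measures.

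**Theorem 5.** *As $\sigma_K^2/\lambda_1\to\infty$, uniformly in $K\ge1$,*
$$\sup_{P:\ \operatorname{Cov}P=\Sigma}\ \inf_{Q\in\mathcal M_K}\operatorname{TV}(p_\sigma,Q)=\min\Big(1,\frac{\sigma_K^2}{\sigma^2}\Big)+o(1).$$
*The upper bound is achieved by mixtures of Gaussians with covariance $\sigma^2I$.*

Here the mixture may be fitted with complete knowledge of $P$. The same formula holds for Gaussian mixtures with component covariances $\sigma^2I+\Sigma_i$, under any upper bound on the rank of $\Sigma_i$.

**For white data, the first $D$ components do not move the threshold.** If $\Sigma=I$ and $\log K=o(D)$, then $\sigma_K^2\sim D/(2\log(D+K))$. Halving the threshold noise level takes $K=D^{4+o(1)}$ components.

## 5 Application: The limit of teleportation

A sampler cannot increase total variation, so Theorem 2 bounds the error of the generated samples. One might hope that the remaining steps would repair a poor start. In the worst case they do not.

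**Theorem 6.** *For every $\varepsilon\in(0,1/2)$ there is $M_\varepsilon$ with the following property. Suppose $\sigma_*^2\ge M_\varepsilon\lambda_1$ and $0<w\le1-\varepsilon$. Then there is a cloud of at most $2D+1$ points with covariance $\Sigma$ such that:*

1. *The mean is a point of weight $1-w$, and all other points are at distance at least $\sigma_*$ from it.*
2. *After teleporting to any level $\sigma_{\rm skip}\le(1-\varepsilon)\sigma_*/\sqrt w$, the exact PF-ODE and the exact reverse SDE each end at the mean with probability at least $1-\varepsilon$.*

With $w=1-\varepsilon$, a point of weight $\varepsilon$ is generated with probability at least $1-\varepsilon$. Taking $w=(1-\varepsilon)^2\min(1,\sigma_*^2/\sigma_{\rm skip}^2)$ shows that the worst-case error of the final sample is also $\min(1,\sigma_*^2/\sigma_{\rm skip}^2)+o(1)$ as $\sigma_*^2/\lambda_1\to\infty$.

**Explained score variance does not detect the collapse.** Wang and Vastola compare scores by their fraction of unexplained variance. Consider the version that averages numerator and denominator under $p_\sigma$.

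Let $X=Y+\sigma Z$. The exact score is $\mathbf s=-\mathbb E[Z\mid X]/\sigma$, and the Gaussian score is $\mathbf s_G=-(\Sigma+\sigma^2I)^{-1}X$. Direct calculation gives
$$\mathbb E\langle\mathbf s,\mathbf s_G\rangle=\mathbb E\|\mathbf s_G\|^2=\sum_k\frac1{\lambda_k+\sigma^2}.$$
Jensen's inequality gives $\mathbb E\|\mathbf s\|^2\le D/\sigma^2$. Every distribution therefore satisfies
$$\frac{\mathbb E\|\mathbf s-\mathbf s_G\|^2}{\mathbb E\|\mathbf s\|^2}\le\frac1D\sum_k\frac{\lambda_k}{\lambda_k+\sigma^2}.$$
Now take $\Sigma=I$ with $D$ large, and $\sigma_{\rm skip}=\sigma_*/2$. At every skipped level, the unexplained fraction is at most $8\log(D+1)/D$. Teleportation still collapses on the cloud of Theorem 6 with $w=1-\varepsilon$. That cloud has no distant outliers: its radius is asymptotic to $\sqrt{\operatorname{tr}\Sigma/(1-\varepsilon)}$.

## 6 Related work

**Gaussian initialization.** The closest work is Wang and Vastola (2024), which supplies the trace condition and the multipole and mixture viewpoints. Raya and Ambrogioni (2023) also start the sampler late from a fitted Gaussian. The usual general guarantee comes from convexity of relative entropy (see Benton et al., 2024). It gives $\mathrm{KL}(p_\sigma\,\|\,\mathcal N(0,\sigma^2I))\le\operatorname{tr}\Sigma/(2\sigma^2)$, so it too needs the trace condition. Brešar and Mijatović (2024) prove a cutoff governed by the distance to the farthest mode. Karimian et al. (2026) give matching spectral bounds for truncated samplers on Gaussian data.

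**Speciation and collapse.** Biroli et al. (2024) relate the emergence of two well-separated classes to $\lambda_1$, and memorization to the logarithm of the sample size. Our star exploits the second mechanism. Theorem 2 shows that, at a given covariance, no other mechanism ends the Gaussian regime appreciably earlier.

**Detecting a random shift.** The $\sqrt{2\log D}$ threshold for one shifted coordinate is classical, as is the second moment method (Ingster and Suslina, 2003). Abdalla et al. (2026) bound the detection radius of a prior on a sphere through its overlap distribution. Their bound is sharp up to constants under regularity assumptions. For isotropic data on a sphere, that method already yields the order $D/\log D$. A related balance between norm and covariance appears in Song (2026), for sums of dependent Gaussians. Our truncation at all scales is borrowed from Gaussian multiplicative chaos (Berestycki, 2017), which Shamov (2016) connects to random shifts. To our knowledge, the formula for an arbitrary spectrum, its exact constant, and Theorems 4–6 are new.

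**Moments and mixtures.** For a fixed distribution, matching more moments does improve the rate as $\sigma\to\infty$ (Chen and Niles-Weed, 2022). This is consistent with Theorem 4, where the worst distribution depends on $\sigma$. Our combs adapt Prouhet's classical construction of equal power sums. Ma et al. (2024) study best approximation by finite Gaussian mixtures, chiefly location mixtures on the line. The last step of our mixture upper bound is soft covering (Wyner, 1975; Han and Verdú, 1993).

## 7 Discussion

**Choosing the skip level.** The scale $\sigma_*$ can be read from the eigendecomposition that teleportation already requires. Theorem 1 refines it using the values of $\rho$ on the data, which take one cumulative sum per sample in principal coordinates.

**Whitening.** Wang and Vastola suggest that whitening the data may help training. It also widens the worst-case gap between the top eigenvalue and the safe skip level. For white data, $\sigma_*^2/\lambda_1\sim D/(2\log D)$, the largest possible ratio in dimension $D$.

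## 8 Limitations and future work

**Worst-case data and exact scores.** Theorem 6 concerns the exact score, and a trained network may behave differently. Total variation is also stricter than perceptual metrics. Our results do not explain the agreement observed below $\sigma^2=\lambda_1$.

**Finite-size effects.** We have not optimized the constants or the $o(1)$ terms. For power laws steeper than $1/k$, only the constant-factor statements apply. The errors in Theorems 4 and 5 are additive, so those theorems leave open the rate when the error is very small.

## A Detailed derivations

In the asymptotic arguments we first fix $\varepsilon$ and the auxiliary constants. We then take the limit stated in the theorem, and finally let $\varepsilon\to0$.

### A.1 Dyadic bands and truncated likelihood ratios

Let $\Pi_j$ be the projection onto coordinates $k<2^j$, and let $B_j=\{k:2^{j-1}\le k<2^j\}$. For points $y,y'$, put $u_j=\sum_{k\in B_j}y_ky_k'$. Since $\Sigma$ is diagonal,
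$$\iint u_j^2\,dP\,dP=f_j:=\sum_{k\in B_j}\lambda_k^2,\qquad \iint\Big(\sum_{j>\ell}u_j\Big)^2dP\,dP=\sum_{j>\ell}f_j.\tag{2}$$
Fix $\varepsilon\in(0,1/2]$ and set
$$\theta=1-\varepsilon^2,\qquad A=\varepsilon^{-2/\varepsilon},\qquad V_\ell^2=\sum_{j>\ell}j^42^{\theta j}f_j.$$

**Lemma 7.** *Let $a,b\ge0$, $\ell\ge0$ and $u=\sum_{j>\ell}u_j$. Suppose a number $\Gamma$ satisfies $\Gamma\le ae^u$, and also $\Gamma\le b\,2^{\theta j}\exp(\sum_{i>j}u_i)$ for every $j>\ell$. Then*
$$\Gamma\le a(1+u+u^2)+11b\sum_{j>\ell}j^42^{\theta j}u_j^2.$$

*Proof.* Both terms on the right are nonnegative. If $|u_j|\le1/(2j^2)$ for all $j>\ell$, then $|u|\le1$, and so $e^u\le1+u+u^2$. Otherwise let $j$ be the last index with $|u_j|>1/(2j^2)$. Then $\Gamma\le eb2^{\theta j}\le4eb\,j^42^{\theta j}u_j^2$. ∎

The density of $\mathcal N(y,I)$ with respect to $\gamma$ is $L_y(x)=\exp(\langle x,y\rangle-\|y\|^2/2)$. Inside expectations, functions of $x$ are evaluated at $Z$. Thus $\mathbb E[L_yL_{y'}]=e^{\langle y,y'\rangle}$. Define
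$$F_y^\ell=L_{\Pi_\ell y}\cdot\mathbf 1\big\{L_{\Pi_jy}\le Ae^{(1+\varepsilon)\|\Pi_jy\|^2/2}\text{ for all }j\le\ell\big\},\qquad F_y=F_y^\infty.\tag{3}$$
The quantity $1-\mathbb EF_y$ is the probability that $y+Z$ violates one of these caps. A violation at $j$ means that
$$\exp\big(\varepsilon\langle Z,\Pi_jy\rangle-\varepsilon^2\|\Pi_jy\|^2/2\big)>A^\varepsilon=\varepsilon^{-2}.$$
The left side is a nonnegative martingale in $j$ with mean one. The maximal inequality gives
$$\mathbb EF_y\ge1-\varepsilon^2.\tag{4}$$

### A.2 Proof of Theorem 1

Rescale so that $\sigma=1$, and write $\bar\rho=\mathbb E\rho(Y)$.

**Decay of the spectrum.** We have $k\lambda_k\le\lambda_1+\dots+\lambda_k\le2\bar\rho\log(k+1)$. Hence $f_j\le\min(2^j\lambda_1^2,\ 4j^22^{-j}\bar\rho^2)$. Use the first bound for small $j$ and the second for large $j$. Since $\theta<1$, for each $\delta>0$ we obtain
$$V_0\le\delta\bar\rho+C_{\varepsilon,\delta}\lambda_1.\tag{5}$$
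Also $\mathrm{KL}(g_1\|\gamma)=\frac12\sum_k(\lambda_k-\log(1+\lambda_k))\le\frac14\sum_k\lambda_k^2$. Pinsker's inequality gives
$$\operatorname{TV}(g_1,\gamma)\le V_0.\tag{6}$$

**Splitting the data.** Let $\nu_1,\nu_2,\nu_3$ be the restrictions of $P$ to
$$\{\rho\le1/4\},\qquad\{1/4<\rho\le1-\varepsilon\},\qquad\{\rho>1-\varepsilon\}.$$
Let $w_i$ be their masses. Put $\mu_i=\int y\,d\nu_i$ and $\Lambda_i=\int L_y\,d\nu_i$. Then
$$2\operatorname{TV}(p_1,\gamma)\le\sum_{i=1}^3\mathbb E|\Lambda_i-w_i|,$$
and the third term is at most $2w_3$.

Markov's inequality gives $w_2+w_3\le4\bar\rho$. Cauchy–Schwarz gives $\|\int_Ey\,dP\|\le\sqrt{\lambda_1P(E)}$ for any set $E$. Since $\mu_1=-\mu_2-\mu_3$, both $\|\mu_1\|$ and $\|\mu_2\|$ are at most $2\sqrt{\lambda_1\bar\rho}$.

**The first piece.** Here $\|\Pi_jy\|^2\le(j\log2)/2$, so $e^{u_1+\dots+u_j}\le2^{j/2}\le2^{\theta j}$. Lemma 7 applies to $\Gamma=\mathbb E[L_yL_{y'}]$ with $\ell=0$ and $a=b=1$. Integrating over $\nu_1\otimes\nu_1$ and using (2),
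$$\mathbb E\Lambda_1^2\le w_1^2+\|\mu_1\|^2+12V_0^2.$$
Since $\mathbb E\Lambda_1=w_1$, it follows that $\mathbb E|\Lambda_1-w_1|\le\|\mu_1\|+4V_0$.

**The second piece.** Here $\|\Pi_jy\|^2\le2(1-\varepsilon)j\log2$, so the $j$th cap in (3) is at most $A2^{\theta j}$. Therefore
$$F_y\le L_y,\qquad F_{y'}\le A2^{\theta j}L_{y'-\Pi_jy'}.$$
Lemma 7 applies to $\Gamma=\mathbb E[F_yF_{y'}]$ with $\ell=0$, $a=1$ and $b=A$. For $F=\int F_y\,d\nu_2$, it gives
$$\mathbb EF^2\le w_2^2+\|\mu_2\|^2+12AV_0^2.$$
By (4), $\mathbb EF\ge(1-\varepsilon^2)w_2$. Hence
$$\mathbb E(F-w_2)^2\le2\varepsilon^2w_2^2+\|\mu_2\|^2+12AV_0^2.$$
Also $\mathbb E|\Lambda_2-F|\le\varepsilon^2w_2$. Together these give
$$\mathbb E|\Lambda_2-w_2|\le2\varepsilon w_2+\|\mu_2\|+4\sqrt A\,V_0.$$

**Conclusion.** Adding the three pieces and (6), and then using (5),
$$\operatorname{TV}(p_1,g_1)\le w_3+4\varepsilon\bar\rho+2\sqrt{\lambda_1\bar\rho}+5\sqrt A\,V_0\le w_3+6\varepsilon\bar\rho+C_\varepsilon\lambda_1.$$
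Replacing $\varepsilon$ by $\varepsilon/6$ proves the first assertion. The second follows from Markov's inequality and (1). ∎

### A.3 Stars and the proof of Theorem 2

**The construction.** For an integer $N\ge2$, put
$$r_k=\sqrt{2\log\max(k,N)},\qquad h=\sum_k\frac{\lambda_k}{r_k^2}.$$
For $\tau^2\ge h$, the *star of scale $\tau$* puts mass $\pi_k/2$ at each of the two points $\pm\tau r_ke_k$, where $\pi_k=\lambda_k/(\tau r_k)^2$. We call this pair its $k$th *arm*. The arms have total mass $w=h/\tau^2$, and the remaining mass is at the origin. The star has mean zero and covariance $\Sigma$. The masses $\pi_k$ are nonincreasing, so $\pi_k\le1/k$.

We use two facts. First, if $N_0\ge2$ is fixed and $N_0K\le N\le2N_0K$, then
$$h/\sigma_K^2\to1\quad\text{as }\sigma_K^2/\lambda_1\to\infty,\text{ uniformly in }K.\tag{7}$$
Indeed, $\log\max(k,N)$ and $\log(k+K)$ differ by at most $\log(2N_0)$. Their ratio therefore tends to one as $k\to\infty$, uniformly in $K$. The first $k_0$ terms of either sum contribute at most $k_0\lambda_1$.

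Second, for any unit vectors $v_k$ and any $\eta>0$, a union bound gives
$$\mathbb P\{\exists k:\ |\langle Z,v_k\rangle|>(1+\eta)r_k\}\le\sum_k\max(k,N)^{-1-2\eta}\le\Big(1+\frac1{2\eta}\Big)N^{-2\eta}.\tag{8}$$

**A common reduction.** Convolving two laws with the same Gaussian cannot increase their distance. Convolution also preserves each kind of approximation in Theorems 2, 4 and 5. The three worst-case errors are thus nonincreasing in $\sigma$. It suffices to prove their lower bounds for $\sigma\ge\sigma_K$, where $K=1$ in Theorems 2 and 4.

In these proofs we rescale to $\sigma=1$, so that $\sigma_K\le1$ and $\lambda_1\to0$. We fix $\varepsilon\le1/3$ and take $\tau=1+3\varepsilon$. By (7), the star is eventually well defined, and
$$w=(1+o(1))\,\sigma_K^2/\tau^2.\tag{9}$$

**Proof of Theorem 2.** Theorem 1, Markov's inequality and (1) give
$$\mathcal E(\Sigma,\sigma)\le\Big(\frac1{1-\varepsilon}+\varepsilon\Big)\frac{\sigma_*^2}{\sigma^2}+\frac{C_\varepsilon\lambda_1}{\sigma^2}.$$
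Together with $\mathcal E\le1$, this proves both upper bounds.

For the asymptotic lower bound, use the star and the box
$$\Omega=\{x:|x_k|\le(1+\varepsilon)r_k\text{ for all }k\}.$$
Fix $N$ so large that $\gamma(\Omega)\ge1-\varepsilon$, by (8), and $\mathbb P(Z_1\ge2\varepsilon r_1)\le\varepsilon$. A noised arm point then lies in $\Omega$ with probability at most $\varepsilon$. Hence
$$\gamma(\Omega)-p_1(\Omega)\ge(1-2\varepsilon)w.$$
By (1), (5) and (6), $\operatorname{TV}(g_1,\gamma)=o(\sigma_*^2)$. Now (9) gives the asymptotic formula.

This also proves the universal lower bound when $\sigma_*^2/\lambda_1$ exceeds a universal constant. In the remaining case, return to general $\sigma$ and let $s^2=\max(\sigma^2,\lambda_1)$. Take independent symmetric coordinates with $Y_k=\pm\sqrt{\lambda_k}$ for $k\ge2$. Let $Y_1=\pm2\pi s$ with total probability $\lambda_1/(2\pi s)^2$, and $Y_1=0$ otherwise. Testing against $\cos(x_1/s)$ gives
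$$2\operatorname{TV}(p_\sigma,g_\sigma)\ge e^{-\sigma^2/(2s^2)}\big(1-e^{-\lambda_1/(2s^2)}\big)\ge\frac17\min\Big(1,\frac{\lambda_1}{\sigma^2}\Big).$$
This suffices, because $\lambda_1$ is now comparable to $\sigma_*^2$. ∎

### A.4 Proof of Theorem 3

Suppose $\sigma\ge(1+\varepsilon)\sigma_\circ$. Apply Theorem 1 with any sufficiently small parameter $\delta$. The probability term vanishes, and the rest is at most $\delta+o(1)$. This proves the first claim.

For the second claim, take independent fair signs $\xi_0,\xi_1,\dots$. Let $Y_k=\sqrt{\lambda_k}\prod_i\xi_i$, where the product runs over the positions of the ones in the binary expansion of $k$. This distribution belongs to the class.

Let $k$ attain the maximum defining $\sigma_\circ^2$, and put $T=\lambda_1+\dots+\lambda_k=2\sigma_\circ^2\log(k+1)$. Then $k\ge\sigma_\circ^2/\lambda_1\to\infty$. The unit vector $(Y_1,\dots,Y_k,0,\dots,0)/\sqrt T$ takes at most $2k$ values $v$. Let
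$$E=\{x:\max_v\langle x,v\rangle\ge(1-\varepsilon/2)\sqrt T\}.$$
If $\sigma\le(1-\varepsilon)\sigma_\circ$, then $p_\sigma(E)\ge\mathbb P(\sigma Z_1\ge-\varepsilon\sqrt T/2)\to1$. Under $g_\sigma$, each $\langle x,v\rangle$ is a centered Gaussian with variance at most $\sigma^2+\lambda_1$. Therefore
$$g_\sigma(E)\le2k\,(k+1)^{-(1-\varepsilon/2)^2\sigma_\circ^2/(\sigma^2+\lambda_1)}\to0.\qquad∎$$

### A.5 Proof of Theorem 4

The Gaussian model is an order-$m$ rule, so Theorem 2 gives the upper bound. For the lower bound, use the reduction in A.3. Fix an integer $n\ge1/\varepsilon$ and a number $b$ with $\mathbb P(|Z_1|>b)\le\varepsilon$.

For each residue $q$ modulo $n$, let $U_q$ be a sum of $m+1$ independent uniform elements of $\{0,\dots,n-1\}$, conditioned to be congruent to $q$. Under this conditioning, any $m$ of the summands remain independent and uniform. The first $m$ moments of $U_q$ therefore do not depend on $q$.

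Define a cloud $P_q$ as follows. With probability
$$\pi_k'=\frac{\lambda_k}{\mathbb E(\tau r_k+3bU_q)^2},$$
output $\pm(\tau r_k+3bU_q)e_k$ with a fair sign. With the remaining probability, output the origin. For fixed large $N$, we have $(1-\varepsilon)\pi_k\le\pi_k'\le\pi_k$.

Each $P_q$ has mean zero and covariance $\Sigma$. Monomials involving two different coordinates vanish on its support. Thus all $P_q$ have the same moments through order $m$, and a rule gives them the same output $Q$.

Let $E_q$ be the set of $x$ for which, for some $k$ and some integer $u\ge0$ congruent to $q$,
$$\big||x_k|-\tau r_k-3bu\big|\le b,\qquad |x_i|\le(1+\varepsilon)r_i\quad\text{for all }i\ne k.$$
Take $N$ so large that $b<2\varepsilon r_1$ and $\gamma(\Omega)\ge1-\varepsilon$. The first inequality makes $k$ and $u$ unique, so the sets $E_q$ are disjoint. Hence $Q(E_q)\le1/n\le\varepsilon$ for some $q$.

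The noised version of $P_q$ gives $E_q$ mass at least $(1-2\varepsilon)(1-\varepsilon)w$. The result follows from (9). ∎

### A.6 Proof of Theorem 5: Upper bound

Rescale to $\sigma=1$. We may assume $\sigma_K\le1$, since otherwise there is nothing to prove. We use the notation of A.1.

**Bounded $K$.** A telescoping sum gives $0\le\sigma_*^2-\sigma_K^2\le K\lambda_1$. For bounded $K$, Theorem 2 together with (5) and (6) gives $\operatorname{TV}(p_1,\gamma)\le\sigma_K^2+o(1)$. It therefore suffices to obtain error $\sigma_K^2+5\varepsilon$ whenever $K$ exceeds a constant depending on $\varepsilon$.

**Removing the high bands.** Choose $\ell$ with $2^{\ell-1}\le K<2^\ell$. Let $\nu$ be the restriction of $P$ to the ellipsoid
$$O=\Big\{y:\sum_k\frac{y_k^2}{2\log(k+K)}\le1-\varepsilon\Big\}.$$
By Markov's inequality, $P(O)\ge1-\sigma_K^2-2\varepsilon$. For $y\in O$ and $j\ge\ell$, we have $\|\Pi_jy\|^2\le2(1-\varepsilon)(j+1)\log2$. The $j$th cap in (3) is then at most $2A2^{\theta j}$.

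Put $F=\int F_y\,d\nu$ and $W=\int F_y^\ell\,d\nu$. Let $\mathbb E_\ell$ denote conditional expectation given $\Pi_\ell Z$. For $j>\ell$,
$$F_y\le F_y^\ell L_{y-\Pi_\ell y},\qquad F_{y'}\le2A2^{\theta j}L_{y'-\Pi_jy'}.$$
In particular $\mathbb E_\ell F\le W$. Lemma 7 applies to $\Gamma=\mathbb E_\ell[F_yF_{y'}]$ with $a=F_y^\ell F_{y'}^\ell$ and $b=2AF_y^\ell$. It gives $\mathbb E_\ell F^2\le W^2+R$, where
$$R=\Big\|\int F_y^\ell\,(y-\Pi_\ell y)\,d\nu\Big\|^2+\iint\Big(au^2+11b\sum_{j>\ell}j^42^{\theta j}u_j^2\Big)d\nu\,d\nu\ \ge0.$$

By Cauchy–Schwarz, the first term is at most $\lambda_{2^\ell}\int(F_y^\ell)^2d\nu$. We also have $F_y^\ell\le2A2^{\theta\ell}$ and $\mathbb EF_y^\ell\le1$. With (2), these bounds give
$$\mathbb ER\le2A2^{\theta\ell}\lambda_{2^\ell}+24AV_\ell^2.$$
For $k\ge K$, the assumption $\sigma_K\le1$ gives $\lambda_k\le2\log(2k)/k$. Hence $f_j\le4j^22^{-j}$ for $j>\ell$, and $\mathbb ER\to0$ uniformly as $K\to\infty$.

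Next,
$$\mathbb E_\ell(F-W)^2\le2W(W-\mathbb E_\ell F)+R.$$
Take square roots and apply Cauchy–Schwarz. Since $\mathbb EW\le1$, and $\mathbb E(W-F)\le\varepsilon^2$ by (4),
$$\mathbb E|F-W|\le\sqrt2\,\varepsilon+\sqrt{\mathbb ER}.$$

**Sampling the centers.** Draw $Y^{(1)},\dots,Y^{(K)}$ independently from $P$, and set
$$Q=\frac1K\sum_i\mathcal N(\Pi_\ell Y^{(i)},I),\qquad \widehat W=\frac1K\sum_i\mathbf 1_O(Y^{(i)})\,F^\ell_{Y^{(i)}}.$$
Given $Z$, the variable $\widehat W$ is an average of independent terms with mean $W$. Averaging over the centers as well as $Z$,
$$\mathbb E(\widehat W-W)^2\le2A2^{\theta\ell}/K\to0\quad\text{as }K\to\infty.$$
Thus $\mathbb E|F-\widehat W|\le2\varepsilon$ for large $K$.

The densities of $p_1$ and $Q$ with respect to $\gamma$ dominate $F$ and $\widehat W$ respectively. Consequently,
$$\mathbb E\operatorname{TV}(p_1,Q)\le1-\mathbb E\min(F,\widehat W)\le1-\mathbb EF+2\varepsilon\le\sigma_K^2+5\varepsilon.$$
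Some choice of centers satisfies this bound. ∎

### A.7 Proof of Theorem 5: Lower bound

The main step is that one log-concave component can serve only one arm of a star.

**Lemma 8.** *Let $(\phi_i)$ be finitely many linear functionals. Let $c\in(0,1)$, let $n\ge1$ be an integer, and put $\delta=(c/8)^{n+1}$. Define the cells*
$$C_i^\pm=\{x:|\phi_i(x)\mp1|\le\delta,\ \ |\phi_j(x)|\le1-c\text{ for all }j\ne i\}.$$
*For every log-concave probability measure $G$, there is an index $i_0$ such that*
$$\sum_{i\ne i_0}\big(G(C_i^+)+G(C_i^-)\big)\le\frac1n.$$

*Proof.* Let $C^*$ be a cell of largest measure, and let $i_0$ be its index. We may assume $G(C^*)>0$. For $i\ne i_0$ and $s\in\{(c/8)^l:1\le l\le n\}$, consider the polyhedron $(1-s)C_i^\pm+sC^*$. By log-concavity, its measure is at least $G(C_i^\pm)$.

On this set, $1-2s-\delta\le\pm\phi_i\le1-cs+\delta$. Since $\delta\le cs/2$, its points satisfy
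$$1\mp\phi_i\in[cs/2,\,3s],\qquad \pm\phi_i>1-c,\qquad |\phi_j|\le1-c\quad(j\ne i,i_0).$$
The last two conditions determine $i$ and the sign. The first then determines $s$, because the intervals $[cs/2,3s]$ are disjoint. So all these polyhedra are disjoint. Summing their measures proves the lemma. ∎

Use the reduction in A.3. Let $N$ be a power of two in $[N_0K,2N_0K]$, where $N_0\ge1/\varepsilon$ is a large constant depending only on $\varepsilon$.

**Making every arm light.** Put $T=\lambda_1+\dots+\lambda_N$.

Suppose first that $T<16\varepsilon^{-2}\lambda_1\log N$. Then the first $N$ arms have total mass at most $8\lambda_1/\varepsilon^2=o(1)$. Keep the star, and set $\mathcal I=\{N+1,\dots,D\}$ and $v_i=e_i$.

Otherwise, take a Hadamard matrix $H$ of order $N$ and permute its columns uniformly at random. For $i\le N$, define the unit vector
$$v_i=T^{-1/2}\sum_{k\le N}H_{ik}\sqrt{\lambda_k}\,e_k.$$
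Orthogonality of the columns gives $\frac TN\sum_{i\le N}v_iv_i^\top=\sum_{k\le N}\lambda_ke_ke_k^\top$.

For $i\ne j$, the vector $(H_{ik}H_{jk})_k$ is uniform among sign vectors with sum zero. Such a vector can be generated by choosing a uniform perfect matching of the coordinates, and then independently giving each pair opposite random signs. Given the matching, $T\langle v_i,v_j\rangle$ is a sum of independent terms $\pm(\lambda_k-\lambda_{k'})$. Their squares add up to at most $\lambda_1T$. Hoeffding's inequality gives
$$\mathbb P\{|\langle v_i,v_j\rangle|>\varepsilon/2\}\le2e^{-\varepsilon^2T/(8\lambda_1)}\le2N^{-2}.$$
There are fewer than $N^2/2$ pairs, so some permutation makes every overlap at most $\varepsilon/2$. Fix such a permutation.

Replace the first $N$ arms by the pairs $\pm\tau r_1v_i$, sharing their total mass equally. This preserves the mean, the covariance and $w$. Set $\mathcal I=\{1,\dots,\max(N,D)\}$, with $v_i=e_i$ for $i>N$.

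In both cases, the arms in $\mathcal I$ have total mass $w-o(1)$, and each has mass at most $1/N$.

**Counting the arms that are missed.** Apply Lemma 8 to $\phi_i(x)=\langle x,v_i\rangle/(\tau r_i)$ for $i\in\mathcal I$, with $c=\varepsilon/\tau$ and $n=\lceil1/\varepsilon\rceil$. For large $N_0$ and each fixed $i$, (8) shows that with probability at least $1-\varepsilon$,
$$|\langle Z,v_i\rangle|\le\delta r_1,\qquad |\langle Z,v_j\rangle|\le(1+\varepsilon)r_j\quad\text{for all }j\in\mathcal I.$$
On this event $\pm\tau r_iv_i+Z\in C_i^\pm$. Indeed, $\tau r_i|\langle v_i,v_j\rangle|\le\varepsilon r_j$ for $j\ne i$, and $(1-c)\tau=1+2\varepsilon$.

Given $Q\in\mathcal M_K$, discard the exceptional index of each component. Let $E$ be the union of the cells of the remaining indices. Lemma 8 gives $Q(E)\le\varepsilon$. The discarded arms have mass at most $K/N\le\varepsilon$, so
$$p_1(E)\ge(1-\varepsilon)(w-\varepsilon-o(1)).$$
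The result follows from (9). ∎

### A.8 Proof of Theorem 6

Put $\eta=\varepsilon^2/64$. Fix $N\ge3$ so large that the right side of (8) is at most $\varepsilon/2$, and $\varepsilon^{-1}N^{-8\eta}\le\eta$. Take the star with $\tau^2=h/w$, and rescale so that $\tau=1$. Then $h=w\le1$. By (7), a sufficiently large $M_\varepsilon$ ensures that
$$\lambda_1\le\min(\eta^2,1/N),\qquad r_1\ge\sigma_*,\qquad \sigma_{\rm skip}\le(1-\varepsilon)\sigma_*/\sqrt h\le1-\varepsilon/2.$$
This proves the first assertion. It also gives $\pi_k\le1/\max(k,N)=e^{-r_k^2/2}$.

**Posterior weights.** Use the variables $t=1/\sigma$ and $z=x/\sigma$. Sampling starts at $t_0=1/\sigma_{\rm skip}$ and runs to $t=\infty$. For $t\ge t_0$ we have $t-1\ge\varepsilon t/2$, and hence
$$t(1+4\eta t)-\frac{t^2}2=\frac12-\frac{(t-1)^2}2+4\eta t^2\le\frac12-4\eta t^2.\tag{10}$$
The posterior weight of a point $y$ is proportional to $P(\{y\})\exp(t\langle z,y\rangle-t^2\|y\|^2/2)$. The origin has prior weight at least $\varepsilon$. The posterior weight $\omega_k$ of arm $k$ therefore satisfies
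$$\omega_k\le\varepsilon^{-1}\pi_k\exp\big(tr_k|z_k|-t^2r_k^2/2\big).\tag{11}$$
Combining (10) and (11),
$$|z_k|\le(1+4\eta t)r_k\quad\Longrightarrow\quad\omega_k\le\varepsilon^{-1}e^{-4\eta t^2r_k^2}\le\eta.\tag{12}$$

**The initial state.** Teleportation gives $z_k(t_0)=\sqrt{1+\lambda_kt_0^2}\,Z_k$, so $|z_k(t_0)|\le(1+\eta t_0)|Z_k|$. Let $\Omega'$ be the event that $|Z_k|\le(1+\eta)r_k$ for all $k$. It has probability at least $1-\varepsilon/2$. On this event,
$$|z_k(t_0)|\le(1+\eta)(1+\eta t_0)r_k\le(1+3\eta t_0)r_k.$$

**The PF-ODE.** In the new variables, the equation is $dz/dt=\hat y$. Hence $|dz_k/dt|\le r_k\omega_k$. On $\Omega'$, for as long as the hypothesis of (12) holds,
$$|z_k(t)|\le(1+3\eta t_0)r_k+\eta r_k(t-t_0)<(1+4\eta t)r_k.$$
By continuity, the hypothesis holds for all $t\ge t_0$. The bound on $\omega_k$ in (12) is integrable in $t$, so $z(t)$ stays bounded. Thus $x=z/t\to0$ on $\Omega'$.

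**The reverse SDE.** The output is a posterior sample at $t=t_0$. Put $\beta=t(1+\eta t)r_k\ge r_k$. Then
$$\mathbb E\big[e^{\beta|Z_k|}\mathbf 1_{\Omega'}\big]\le e^{(\beta-r_k)(1+\eta)r_k}\,\mathbb Ee^{r_k|Z_k|}\le2\exp\big(t(1+3\eta t)r_k^2-r_k^2/2\big).$$
By (10) and (11),
$$\mathbb E[\omega_k\mathbf 1_{\Omega'}]\le2\varepsilon^{-1}\pi_ke^{-4\eta t^2r_k^2}\le2\eta\pi_k.$$
Summing over $k$, the output differs from the origin with probability at most $\varepsilon/2+2\eta\le\varepsilon$. ∎
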